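\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\C}{{\bf C}}
\newcommand{\X}{{\bf X}}
\newcommand{\bXi}{{\bf \Xi}}
\newcommand{\Vl}{\mathcal{V}_\lambda}
\newcommand{\vs}{\varsigma}

\title{Optimal Covariance Cleaning at the Quantum Limit:\\ A Ledoit--P\'ech\'e Formula for Young Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariance cleaning recovers the optimal eigenvalues of a large covariance estimator without knowledge of the population matrix. We solve the corresponding problem when the samples are quantum states, so that the measurement must be chosen too. We treat gauge-invariant Gaussian states of $n$ bosonic or fermionic modes, with a number of copies proportional to $n$, and $n$-dimensional density matrices, with a number of copies proportional to $n^2$. The population spectrum, suitably normalized, is assumed to lie in a known compact interval away from zero (and from one, for fermions). We give a closed formula that turns the Young diagram observed in Keyl's measurement into cleaned eigenvalues. Its information loss per mode is within $O(n^{-1/20})$ of the least loss achievable by any collective measurement that is told the true spectrum but faces a uniformly random eigenbasis. The same estimator achieves this for the Frobenius error. We compute the limiting loss for every limiting spectrum in this range, and show that the formula reproduces the Oracle eigenvalues in mean square.
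\end{abstract}

\textit{Introduction.--} When the number of variables $n$ is comparable to the number of observations $t$, the eigenvectors of a covariance matrix cannot be learned consistently. One can still ask which eigenvalues should be attached to the noisy sample eigenvectors. Random Matrix Theory first suggested flattening the noisy part of the spectrum \cite{laloux}. The full answer is the formula of Ledoit and P\'ech\'e \cite{lp}, which expresses the optimal, or Oracle, eigenvalues through the sample spectrum alone and underlies modern nonlinear shrinkage \cite{lw,bbp}.

Bongiorno and Berritta \cite{bb} proposed judging a cleaning scheme by the information it loses. They observed that for Gaussian data the Frobenius norm and the Kullback--Leibler (KL) divergence select the same Oracle, and that the information lost is then a difference of two entropies; see also Ref.~\cite{bl}. One of their aims was to link cleaning with estimation in physics, and they pointed to the quantum relative entropy and to quantum covariance matrices. Their calculations are classical, however. A quantum experiment supplies no sample covariance matrix, because the observables that would form its entries do not commute.

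On the quantum side, Keyl \cite{keyl} introduced a collective measurement whose outcome is a Young diagram together with a basis. It achieves the optimal sample complexity of tomography up to constants \cite{ow,haah}, and the best large deviation rate among covariant schemes at fixed dimension \cite{gmpw}. Exact Bayes solutions have been given for qubits \cite{bagan} and, under relative entropy, for pure states \cite{hdw}. Closest to the present work, Ref.~\cite{psw} corrects Keyl's eigenvalues so that the estimator becomes unbiased. These results do not determine the best achievable error when the number of copies is proportional to the squared dimension. In that regime the error is as large as the signal, so a bound up to constants says little.

In this work we develop cleaning theory in that regime, for density matrices and for bosonic and fermionic covariance matrices. The main result is an explicit rule, computed from the observed diagram, that asymptotically matches every measurement scheme, including those tailored to the true spectrum. We also compute the information that is unavoidably lost. The role of the sample spectrum is played by Kerov's transition measure of the diagram \cite{kerov}, whose kinship with random matrices is due to Biane \cite{biane} and was extended by Bufetov and Gorin \cite{bg}.

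\medskip
\textit{Problem Statement.--} We consider three experiments, labelled by $\vs\in\{+1,-1,0\}$. The unknown is an $n\times n$ Hermitian matrix $\C$ with spectrum in $\mathcal I$, where $\mathcal I=(0,1)$ if $\vs=-1$ and $\mathcal I=(0,\infty)$ otherwise. Put $\X=\C(1+\vs\C)^{-1}$.
\begin{itemize}
\item Bosons, $\vs=+1$: we receive $t$ copies of $\rho_\C=\det(1+\C)^{-1}\bigoplus_m \mathrm{Sym}^m(\X)$. This is thermal light, a mixture of coherent states with complex Gaussian amplitudes of covariance $\C$.
\item Fermions, $\vs=-1$: we receive $t$ copies of $\rho_\C=\det(1-\C)\bigoplus_m \wedge^m(\X)$.
\item Tomography, $\vs=0$: here $\Tr\C=n$, we receive $N$ copies of $\rho_\C=\C/n$, and we set $t=N/n$.
\end{itemize}
In the first two cases $\C$ is the covariance, or one-particle, matrix: $C_{ij}=\Tr[\rho_\C\, a_j^\dagger a_i]$.

For $\varphi\in C^2(\mathcal I)$ with $\varphi''>0$, the loss of an estimate $\bXi$ with spectrum in $\mathcal I$ is
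\begin{equation}
\mathcal L_\varphi(\C,\bXi)=\Tr\left[\varphi(\C)-\varphi(\bXi)-\varphi'(\bXi)(\C-\bXi)\right].
\end{equation}
The choice $\varphi(c)=c^2$ gives the squared Frobenius distance. For $\vs=\pm1$, the choice $\varphi(c)=c\log c-\vs(1+\vs c)\log(1+\vs c)$ gives the quantum KL divergence $\Tr[\rho_\C(\log\rho_\C-\log\rho_\bXi)]$. For $\vs=0$ the same choice gives $n$ times this divergence when $\Tr\bXi=n$, and rescaling $\bXi$ to trace $n$ can only lower that loss.

A \emph{procedure} is an arbitrary joint measurement (POVM) on all the copies whose outcome is an estimate. Our benchmark is
\begin{equation}\label{eq:bench}
R^*_\varphi(\C)=\inf_{\text{procedures}}\int_{U(n)}\E_{U\C U^\dagger}\left[\mathcal L_\varphi(U\C U^\dagger,\bXi)\right]dU ,
\end{equation}
where $\E$ is the expectation and $dU$ is Haar measure. The competing procedures may use the spectrum of $\C$. In particular, no rotationally invariant procedure has risk below $R^*_\varphi(\C)$ at $\C$.

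Let $\lambda$ be a Young diagram with at most $n$ rows and $|\lambda|$ boxes. Let $(\pi_\lambda,\Vl)$ be the corresponding irreducible representation of $GL(n)$, with dimension $d_\lambda$, character $s_\lambda$ and unit highest weight vector $|\lambda\rangle$. By Howe and Schur--Weyl duality \cite{howe}, the joint state of the copies is block diagonal. Block $\lambda$ has probability proportional to $D_\lambda s_\lambda(\X)$, and it carries the state
\[
\sigma=\pi_\lambda(\X)/s_\lambda(\X)
\]
tensored with a maximally mixed state of dimension $D_\lambda$. For $\vs=+1$, $D_\lambda$ is the dimension of the $GL(t)$ representation $\lambda$. For $\vs=-1$ it is that of the transposed diagram. For $\vs=0$ we have $|\lambda|=N$, and $D_\lambda=f^\lambda$ is the number of standard tableaux.

Keyl's measurement finds $\lambda$ and then applies the POVM $d_\lambda\,\pi_\lambda({\bf V})|\lambda\rangle\langle\lambda|\pi_\lambda({\bf V})^\dagger d{\bf V}$. The columns ${\bf v}_j$ of the outcome ${\bf V}\in U(n)$ act as sample eigenvectors. As in Ref.~\cite{bb}, the Oracle eigenvalues are ${\bf v}_j^\dagger\C{\bf v}_j$.

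\medskip
\textit{Cleaning formula.--} Fix an interval $[c_-,c_+]\subset\mathcal I$ and a number $A\ge1$. We assume throughout that
\begin{equation}\label{eq:ass}
\operatorname{spec}\C\subset[c_-,c_+],\qquad 1/A\le n/t\le A .
\end{equation}
From the observed diagram form the distinct integers $k_i=\lambda_i+n-i$ and the functions
\begin{equation}\label{eq:MB}
M(z)=\prod_{j=1}^n\Big(1+\frac1{z-k_j}\Big),\qquad B(z)=z-n-\frac{z}{M(z-1)},\qquad \widehat L(z)=\frac{B(z)}{t+\vs B(z)} .
\end{equation}
Define also the weights
\begin{equation}
p_i^{(r)}=\prod_{j\le r,\ j\ne i}\Big(1+\frac1{k_i-k_j}\Big)\quad (i\le r),\qquad p_i^{(r)}=0\quad(i>r).
\end{equation}
With $\eta=n^{17/20}$, the estimator is $\widehat\bXi={\bf V}\operatorname{diag}(\hat\xi_1,\dots,\hat\xi_n){\bf V}^\dagger$, where
\begin{equation}\label{eq:rule}
\boxed{\ \hat c_i=\operatorname{clip}\frac{\im \widehat L(k_i+\mathrm i\eta)}{\im M(k_i+\mathrm i\eta)},\qquad
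\hat\xi_j=\sum_{i\le j}\big(p_i^{(j)}-p_i^{(j-1)}\big)\,\hat c_i\ }
\end{equation}
and clip is the projection onto $[c_-,c_+]$. The rule does not depend on $\varphi$.

\begin{theorem}\label{th:main}
Under \eqref{eq:ass} there is a constant $K$, depending only on $\vs,c_\pm,A,\varphi$, such that
\begin{equation}\label{eq:main}
0\le \frac{\E\,\mathcal L_\varphi(\C,\widehat\bXi)-R^*_\varphi(\C)}{n}\le K n^{-1/20}.
\end{equation}
Moreover $R^*_\varphi(\C)/n\ge \operatorname{var}(\C)^2/K$, where $\operatorname{var}(\C)$ is the empirical variance of the eigenvalues of $\C$.
\end{theorem}

Thus the ratio of the risk of $\widehat\bXi$ to the optimum tends to one whenever $\operatorname{var}(\C)$ stays away from zero.

To describe the optimum, suppose that $n/t\to q$ and that the spectral distribution of $\C$ converges weakly to $H$. For large $|z|$ let $\omega=\omega(z)\sim qz$ solve
\begin{equation}\label{eq:zeta}
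z=\zeta(\omega):=\frac\omega q+\int\frac{\omega(1+\vs c)}{\omega-c}\,dH(c).
\end{equation}
We show below that there are a probability measure $\varrho$ and a positive measure $\nu$, both compactly supported, such that
\begin{equation}\label{eq:gnu}
g(z):=\int\frac{d\varrho(x)}{z-x}=\log\frac{qz\,(1+\vs\omega)}{\omega\,(1+\vs q(z-1))},\qquad
\int\frac{d\nu(x)}{z-x}=\frac{q(z-1)-\omega}{1+\vs q(z-1)} .
\end{equation}
Let $\kappa$ be the decreasing quantile function of $\varrho$ on $(0,1)$, and put
\begin{equation}\label{eq:S}
S(u)=\int_{x>\kappa(u)}\exp\Big(-\int_u^1\frac{du'}{x-\kappa(u')}\Big)\,d\nu(x).
\end{equation}

\begin{theorem}\label{th:limit}
Assume \eqref{eq:ass}, and let $n\to\infty$ with $n/t\to q$ and limiting spectral distribution $H$. Off a countable set, $S$ coincides with a concave function. If $\xi$ denotes the derivative of that function, then
\begin{equation}\label{eq:limit}
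\lim\frac{R^*_\varphi(\C)}n=\lim\frac{\E\,\mathcal L_\varphi(\C,\widehat\bXi)}n=\int\varphi\,dH-\int_0^1\varphi(\xi(u))\,du .
\end{equation}
Furthermore, the rule reproduces the Oracle:
\begin{equation}\label{eq:oracle}
\frac1n\,\E\sum_j\big(\hat\xi_j-{\bf v}_j^\dagger\C{\bf v}_j\big)^2\longrightarrow0 .
\end{equation}
\end{theorem}

The proofs have three parts. We first express $R^*_\varphi$ through coefficients $c_i$ that depend on the unknown spectrum. We then show, by adding fictitious copies, that the Stieltjes transform of these coefficients is close to the observable function $\widehat L$. Finally we invert the transform.

\medskip
\textit{Finite size.--} Fix $\lambda$. Let $e_{ab}$ be the matrix units and $E_{ab}$ their action on $\Vl$. On $\Vl\otimes\mathbb C^n$ consider
\[
\Omega=n-1+\sum_{a,b}E_{ba}\otimes e_{ab}.
\]
By Pieri's rule this space is the sum of the $\mathcal V_{\lambda+e_i}$ over the rows $i$ to which a box can be added, which we call addable. Let $P_i$ be the projections. The operator $\Omega$ equals $k_i$ on the range of $P_i$, so every $U(n)$-invariant operator $F$ is a function of $\Omega$. For such $F$ write $F[Y]=\Tr_{\mathbb C^n}[(1\otimes Y)F]$. Invariance implies that $F[1]$ is a scalar and that
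\begin{equation}\label{eq:cov}
\big[E_{ab},F[Y]\big]=F\big[[e_{ab},Y]\big].
\end{equation}
By Weyl's dimension formula $P_i[1]=d_{\lambda+e_i}/d_\lambda=p_i^{(n)}=:p_i$. The weights $p_i^{(r)}$ vanish for rows that are not addable, and we omit those rows from sums.

Let $Q_r=e_{11}+\dots+e_{rr}$. The $U(r)$-module $\mathcal W$ generated by $|\lambda\rangle$ is irreducible with highest weight $(\lambda_1,\dots,\lambda_r)$, and is killed by $E_{ab}$ for $a\le r<b$. Hence $\Omega$ preserves $\mathcal W\otimes\mathbb C^r$ and acts there as its $U(r)$ counterpart, up to a constant. Weyl's formula for $U(r)$ gives
\begin{equation}\label{eq:theta}
\langle\lambda|P_i[Q_r]|\lambda\rangle=p_i^{(r)}=p_i\,\theta_r(k_i),\qquad
\theta_r(x)={\bf 1}_{x>k_{r+1}}\prod_{j>r}\frac{x-k_j}{x-k_j+1},
\end{equation}
with $\theta_n=1$. Each $\theta_r$ is nondecreasing with values in $[0,1]$. It also follows that $W_{ji}:=p_i^{(j)}-p_i^{(j-1)}=\langle\lambda|P_i[e_{jj}]|\lambda\rangle$ satisfies
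\begin{equation}\label{eq:W}
W_{ji}\ge0,\qquad \sum_iW_{ji}=1,\qquad\sum_jW_{ji}=p_i .
\end{equation}

The quantities estimated by \eqref{eq:rule} are
\begin{equation}\label{eq:ci}
c_i=\frac{\Tr[P_i(\sigma\otimes\C)]}{p_i}\in[c_-,c_+],\qquad \xi_j=\sum_iW_{ji}c_i .
\end{equation}
By Schur's lemma,
\begin{equation}\label{eq:F}
F_\C:=d_\lambda\int\pi_\lambda(U)\sigma\pi_\lambda(U)^\dagger\otimes U\C U^\dagger\,dU=\sum_ic_iP_i .
\end{equation}
Therefore $\xi_j=\langle\lambda|F_\C[e_{jj}]|\lambda\rangle=\E[{\bf v}_j^\dagger\C{\bf v}_j\mid\lambda]$.

\begin{lemma}\label{lem:mono}
If $i<i'$ are addable, then $c_i\ge c_{i'}$.
\end{lemma}

For $\vs=0$ this is a case of Sra's inequality for normalized Schur polynomials \cite{sra}. The following proof covers all three experiments.

\begin{proof}
Let $\Gamma=P_i/p_i-P_{i'}/p_{i'}$, so that $\Gamma[1]=0$. By continuity we may take $\X=\operatorname{diag}(x_1>\dots>x_n)$. Write $\langle T\rangle=\Tr[T\pi_\lambda(\X)]$ and set
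\[
\psi_a=\langle\Gamma[e_{aa}]\rangle\,\prod_{b<b'}(x_b-x_{b'})\prod_bx_b^{-k_b},\qquad u_r=\psi_1+\dots+\psi_r .
\]
Then $u_0=u_n=0$, and $c_i-c_{i'}$ is a positive multiple of $\sum_aC_{aa}\psi_a$. The $C_{aa}$ decrease, so it suffices to prove $u_r\ge0$.

Each $u_r$ is a polynomial in the ratios $y_a=x_{a+1}/x_a$ and vanishes when some $y_a=1$. At $y=0$ only the highest weight contributes, and \eqref{eq:theta} gives $u_r(0)=\theta_r(k_i)-\theta_r(k_{i'})\ge0$.

We next use the standard radial form of the Casimir equation. Let $\partial_a=x_a\partial/\partial x_a$ and $w_{ab}=2x_ax_b/(x_a-x_b)^2$. Cyclicity of the trace gives $\langle[E_{ab},T]\rangle=(x_a/x_b-1)\langle TE_{ab}\rangle$. Applying this twice,
\[
\langle T(E_{ab}E_{ba}+E_{ba}E_{ab})\rangle=\frac{x_a+x_b}{x_a-x_b}(\partial_a-\partial_b)\langle T\rangle-w_{ab}\langle[E_{ab},[E_{ba},T]]\rangle .
\]
Insert this into $\sum_{a,b} E_{ab}E_{ba}=\sum_a\lambda_a(\lambda_a+n+1-2a)$, take $T=\Gamma[Q_r]$, and use \eqref{eq:cov}. The result is
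\begin{equation}\label{eq:pde}
\mathcal Au_r=\sum_{a\le r<b}w_{ab}(\psi_a-\psi_b),\qquad \mathcal A=\sum_a(\partial_a^2+2k_a\partial_a).
\end{equation}
The $\partial_a$ are combinations of the fields $y_b\,\partial/\partial y_b$. They are tangent to the faces $y_b=0$, and \eqref{eq:pde} extends to $[0,1)^{n-1}$. Note that $\mathcal A\sqrt{y_a}=(\frac12-k_a+k_{a+1})\sqrt{y_a}\le-\frac12\sqrt{y_a}$.

Suppose some $u_r$ takes a negative value. For small $\delta>0$, the minimum of $u_r+\delta\sum_a\sqrt{y_a}$ over $r$ and $y\in[0,1]^{n-1}$ is then negative. At a minimizer we have $0<r<n$, $y\ne0$, and all $y_a<1$. Minimality along the flows of the $\partial_a$ gives $\mathcal Au_r\ge\frac\delta2\sum_a\sqrt{y_a}>0$.

At the same point $u_r\le u_l$ for every $l$. For $a\le r<b$, the coefficient $w_{ab}$ is nondecreasing in $a$ and nonincreasing in $b$. Summation by parts shows that $\sum_{a\le r}w_{ab}\psi_a$ is a nonnegative combination of the numbers $u_r-u_{a-1}\le0$. Likewise $\sum_{b>r}w_{ab}\psi_b$ is a nonnegative combination of the numbers $u_b-u_r\ge0$. So \eqref{eq:pde} gives $\mathcal Au_r\le0$, a contradiction.
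\end{proof}

\begin{lemma}\label{lem:risk}
We have $\xi_1\ge\dots\ge\xi_n$, and
\begin{equation}\label{eq:risk}
R^*_\varphi(\C)=\Tr\varphi(\C)-\E\sum_j\varphi(\xi_j),\qquad
\E\,\mathcal L_\varphi(\C,\widehat\bXi)-R^*_\varphi(\C)=\E\sum_j\mathcal L_\varphi(\xi_j,\hat\xi_j).
\end{equation}
\end{lemma}

\begin{proof}
Let $F=f(\Omega)$ with $f$ strictly increasing on $\mathbb R$. We claim that $|\lambda\rangle$ is a top eigenvector of $T=F[Q_r]$. Let $\Pi$ project onto the eigenspace of the largest eigenvalue $T_{\max}$, and write $Q=1\otimes Q_r$. By \eqref{eq:cov}, $[T,E_{ab}]=F[e_{ab}]$ for $a\le r<b$. Hence
\begin{equation}\label{eq:ladder}
0\ge\sum_{a\le r<b}\Tr\big[\Pi E_{ba}(T-T_{\max})E_{ab}\big]=\Tr\big[(\Pi\otimes Q_r)\,\Omega\,(1-Q)f(\Omega)\big].
\end{equation}
Since $\Pi$ commutes with $U(r)\times U(n-r)$, the range of $\Pi\otimes Q_r$ has an orthonormal basis of eigenvectors $\phi$ of $Q\Omega Q$. If $Q\Omega\phi=h\phi$, then $h=\langle\phi|\Omega|\phi\rangle$ and $(1-Q)\Omega\phi=(\Omega-h)\phi$. The contribution of $\phi$ to the right side of \eqref{eq:ladder} is therefore
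\[
\langle\phi|(\Omega-h)(f(\Omega)-f(h))|\phi\rangle\ge0 .
\]
All these terms must vanish, which forces $(\Omega-h)\phi=0$. This means $E_{ab}\Pi=0$ for $a\le r<b$. The other raising operators commute with $\Pi$. Thus the range of $\Pi$ is stable under all raising operators, and so contains $|\lambda\rangle$. This proves the claim.

By Lemma~\ref{lem:mono} and continuity, the claim holds for $F_\C$. A Hermitian $Y$ with eigenvalues $y_1\ge\dots\ge y_n$ is conjugate to $y_n+\sum_{r<n}(y_r-y_{r+1})Q_r$. Therefore
\begin{equation}\label{eq:kyfan}
F_\C[Y]\le\sum_jy_j\xi_j .
\end{equation}
Taking diagonal $Y$ and the expectation in $|\lambda\rangle$ shows that the $\xi_j$ are nonincreasing.

Any procedure induces a POVM on $\Vl$. Write it as $d_\lambda\,\alpha_\bXi\,m(d\bXi)$, where $m$ is a probability measure and the $\alpha_\bXi$ are density operators. By \eqref{eq:F}, its Haar-averaged risk given $\lambda$ is the $m$-average of
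\[
\Tr\big[\varphi(\C)-\varphi(\bXi)+\varphi'(\bXi)\bXi\big]-\Tr\big[\alpha_\bXi F_\C[\varphi'(\bXi)]\big].
\]
If $\bXi$ has eigenvalues $b_1\ge\dots\ge b_n$, then by \eqref{eq:kyfan} this is at least
\[
\Tr\varphi(\C)-\sum_j\varphi(\xi_j)+\sum_j\mathcal L_\varphi(\xi_j,b_j).
\]
Since $\xi_j=\E[{\bf v}_j^\dagger\C{\bf v}_j\mid\lambda]$, the last expression is exactly the conditional risk of ${\bf V}\operatorname{diag}(b){\bf V}^\dagger$ under Keyl's measurement, whether or not $b$ is ordered. The choices $b=\xi$ and $b=\hat\xi$ give \eqref{eq:risk}.
\end{proof}

We shall add several particles at once, using the Jucys--Murphy formalism \cite{ov}. Give each box of a diagram the label $x_\square=\text{column}-\text{row}+n-1$, so that a box added to row $i$ has label $k_i$. On $\Vl\otimes(\mathbb C^n)^{\otimes m}$ let $J_\beta$ be the operator $\Omega$ coupling the $\beta$-th factor $\mathbb C^n$ to everything before it. The $J_\beta$ commute. Their joint eigenspaces correspond to the ways of adding $m$ boxes one at a time, and $J_\beta$ returns the label of the $\beta$-th box. If $\tau$ swaps the factors $\beta$ and $\beta+1$, and $G_\beta=(z-J_\beta)^{-1}$, then
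\begin{equation}\label{eq:hecke}
J_{\beta+1}\tau=\tau J_\beta+1,\qquad \tau G_\beta=G_{\beta+1}\tau-G_{\beta+1}G_\beta .
\end{equation}

A single $p_i$ can be of order $n$, so monotonicity alone will not justify smoothing the $c_i$. The next estimate supplies the missing regularity.

\begin{lemma}\label{lem:reg}
Let $I$ be an interval that contains the $k_j$ of some addable row. Then there is an addable $i$ with $k_i\in I$ such that
\[
\sum_{k_j\in I}p_j|c_j-c_i|\le(c_+-c_-)\,|I| .
\]
\end{lemma}

\begin{proof}
If $I$ contains only one such point there is nothing to prove. Otherwise take consecutive addable rows $i<i'$ with $k_i,k_{i'}\in I$. The last box of row $i'-1$ is removable, and its label $y$ lies in $(k_{i'},k_i)$. Realize $\Vl$ as the eigenspace $J_1=y$ in $\mathcal V_{\lambda-\square}\otimes\mathbb C^n$. By \eqref{eq:hecke}, the compression of $\tau$ to $\Vl\otimes\mathbb C^n$ is $(\Omega-y)^{-1}$. Consequently
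\[
\sum_j\frac{p_j(c_j-c_i)}{k_j-y}=\Tr\big[\tau\,(\sigma\otimes(\C-c_i))\big]=\Tr\big[\sigma\,(1\otimes(\C-c_i))\big]\le c_+-c_- .
\]
Every term on the left is nonnegative by Lemma~\ref{lem:mono}, and $|k_j-y|\le|I|$ for $k_j\in I$.
\end{proof}

\medskip
\textit{Asymptotic derivation.--} From now on $n$ is large. The symbols $K$ and $O(\cdot)$ involve constants that are uniform under \eqref{eq:ass}. We begin with the location of the $k_j$. Limit shapes of this kind are well known \cite{okounkov,bg}. We derive the form we need by the difference operator method of Ref.~\cite{bc}.

\begin{lemma}\label{lem:shape}
For some $K$, the probability that $k_1>Kn$ is at most $e^{-n}$. In the setting of Theorem~\ref{th:limit}, the empirical distribution of the $k_j/n$ converges weakly, in probability, to a law $\varrho$ that satisfies \eqref{eq:gnu}.
\end{lemma}

\begin{proof}
Let $x_a$ be the eigenvalues of $\X$ and $\Delta$ their Vandermonde determinant. The operator $f\mapsto\Delta^{-1}\sum_a(\Delta f)(x_1,\dots,yx_a,\dots,x_n)$ multiplies $s_\lambda$ by $\sum_jy^{k_j}$. Apply it to $\sum_\lambda D_\lambda s_\lambda$, which is $\prod_a(1-\vs x_a)^{-\vs t}$ for $\vs=\pm1$ and $(\sum_ax_a)^N$ for $\vs=0$. For $y$ near $1$, the residue theorem gives
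\begin{equation}\label{eq:contour}
\E\sum_jy^{k_j}=\frac1{y-1}\oint\Phi(w)\prod_a\frac{yw-x_a}{w-x_a}\,\frac{dw}{2\pi\mathrm iw}.
\end{equation}
Here $\Phi(w)=\big(\frac{1-\vs w}{1-\vs yw}\big)^{\vs t}$ or $\Phi(w)=(1+(y-1)w/n)^N$, respectively. The contour is fixed and closely surrounds the interval allowed for the $x_a$. For a fixed $y>1$ close to $1$ the right side is $e^{O(n)}$, and Markov's inequality proves the first claim.

Now take $y=e^{u/n}$ with $u\ne0$ real, and substitute $w=\omega/(1+\vs\omega)$. We obtain
\[
\frac1n\,\E\sum_je^{uk_j/n}\longrightarrow\frac1u\oint e^{u\zeta(\omega)}\frac{d\omega}{2\pi\mathrm i\,\omega(1+\vs\omega)},
\]
with a contour closely surrounding $[c_-,c_+]$. Applying the operator twice, with two nested contours, gives the second moment. The new integrand is the product of two integrands \eqref{eq:contour}, at $w$ and $w'$, times
\[
\frac{y(w-w')^2}{(w-yw')(yw-w')}=1+o(1),
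\]
and for $\vs=0$ times one more uniform factor $1+o(1)$. So the variance of $n^{-1}\sum_j e^{uk_j/n}$ tends to zero. This proves convergence to a compactly supported law $\varrho$. Expanding in moments gives, for large $|z|$,
\[
g(z)=-\oint\log\Big(1-\frac{\zeta(\omega)}z\Big)\frac{d\omega}{2\pi\mathrm i\,\omega(1+\vs\omega)} .
\]
Outside the contour, $1-\zeta/z$ has one simple pole, at infinity, and hence exactly one zero $\omega(z)$. The function $h(\omega)=(1-\zeta(\omega)/z)/(1-\omega/\omega(z))$ therefore has an analytic logarithm outside, with $h(0)=1$. It may replace $1-\zeta/z$ in the integral, because the logarithm of the other factor is analytic inside. The residues at $0$ and $-1/\vs$ (infinity if $\vs=0$) give $e^{-g(z)}=h(-1/\vs)$. Using $\zeta(-\vs)=1-\vs/q$ for $\vs=\pm1$, and $\zeta(\omega)\sim\omega/q$ for $\vs=0$, we obtain the first formula in \eqref{eq:gnu}.
\end{proof}

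We come to the central step. Partial fractions give $M(z)=1+\sum_ip_i/(z-k_i)$. Its unobservable companion is
\begin{equation}
L(z)=\sum_i\frac{p_ic_i}{z-k_i}=\Tr\big[(z-\Omega)^{-1}(\sigma\otimes\C)\big].
\end{equation}
This replaces the trace of the sample resolvent against the population matrix studied in Ref.~\cite{lp}.

\begin{lemma}\label{lem:key}
For every fixed $K$, uniformly in $|z|\le Kn$ with $\im z\ge\eta/2$,
\[
\E\,|L(z)-\widehat L(z)|=O(n^{-1/20}).
\]
\end{lemma}

\begin{proof}
Put $\varepsilon=\eta/n=n^{-3/20}$. We use two expressions for $B=B_\lambda$:
\begin{equation}\label{eq:B}
B_\lambda(z)=\sum_{\square\text{ removable}}\frac{|\lambda|\,f^{\lambda-\square}/f^\lambda}{z-x_\square-1}
=(z-n)\Big[1-\prod_{\square\in\lambda}\Big(1-\frac1{(z-x_\square-1)^2}\Big)\Big].
\end{equation}
The first is the partial fraction expansion of \eqref{eq:MB}, combined with $f^\lambda=|\lambda|!\prod_{i<j}(k_i-k_j)/\prod_ik_i!$. The second follows by adding boxes one at a time. They also define $B_\lambda$ for diagrams with more than $n$ rows.

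By the first expression, $B/t=\langle a|(z-D)^{-1}|a\rangle$ for a real diagonal matrix $D$ and a vector with $\|a\|^2=|\lambda|/t$. Then $\widehat L=\langle a|(z-D+\vs|a\rangle\langle a|)^{-1}|a\rangle$, so
\begin{equation}\label{eq:Bbound}
|B|/t\le\frac{|\lambda|}{t\im z},\qquad|\widehat L|\le\frac{|\lambda|}{t\im z}.
\end{equation}
Suppose that $|\lambda|=O(n^2)$ and that $\lambda^+\supset\lambda$ has $O(n)$ more boxes. Passing to $\lambda^+$ multiplies $z-n-B=O(n/\varepsilon)$ by $1+O(n/\eta^2)$. Also $|B'|\le|\lambda|/(\im z)^2$. Hence
\begin{equation}\label{eq:stab}
B_{\lambda^+}(z+h)-B_\lambda(z)=O(\varepsilon^{-3}),\qquad 0\le h\le2 .
\end{equation}

\emph{Bosons and fermions: adding a copy.} Let $\vs=\pm1$. Given $\lambda$, adjoin one more copy and let $\lambda^+$ be the diagram measured on $\sigma\otimes\rho_\C$. It adds to $\lambda$ a horizontal ($\vs=+1$) or vertical ($\vs=-1$) strip of $m$ boxes, where $m$ is the particle number of the new copy. Define
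\[
\Theta=\prod_{\square\in\lambda^+/\lambda}\Big(1-\frac\vs{z-x_\square}\Big).
\]
Let $\mathsf S$ be the symmetrizer or antisymmetrizer on $(\mathbb C^n)^{\otimes m}$, so that $\tau\mathsf S=\mathsf S\tau=\vs\mathsf S$. Let $Z_\beta=\prod_{\beta'<\beta}(1-\vs G_{\beta'})$. This operator commutes with the swap of $\beta$ and $\beta+1$, so \eqref{eq:hecke} gives $\mathsf SZ_\beta G_\beta\mathsf S=\mathsf SZ_{\beta+1}G_{\beta+1}\mathsf S$. Since $Z_\beta-Z_{\beta+1}=\vs Z_\beta G_\beta$, telescoping yields
\[
\mathsf SZ_{m+1}\mathsf S=\mathsf S-\vs m\,\mathsf SG_1\mathsf S .
\]
The left side equals $\Theta$ on the component $\lambda^+$. The one-particle matrix of $\rho_\C$ is $\C$. Taking the norm, and then the trace against $\sigma\otimes\rho_\C$, we get
\begin{equation}\label{eq:forward}
|\Theta|\le1+\frac m{\im z},\qquad\E[\Theta\mid\lambda]=1-\vs L(z).
\end{equation}

\emph{Bosons and fermions: removing it.} The joint law of $(\lambda,\lambda^+)$ is proportional to $D_\lambda s_{\lambda^+}(\X)$ on pairs that differ by a strip. Given $\lambda^+$, the law of $\lambda$ is thus proportional to $D_\lambda$, and does not involve $\C$.

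Take $\vs=+1$. Extend $k_j=\lambda_j+n-j$ to all $j\ge1$, and likewise $k_j^+$. Given $\lambda^+$, the integers $k_1,\dots,k_t$ range over $k^+_{j+1}<k_j\le k_j^+$, with probability proportional to their Vandermonde determinant. Set
\[
\chi(x)=\prod_{j\le t}(x-k_j),\qquad\chi_+(x)=\prod_{j\le t+1}(x-k_j^+),\qquad \nabla f(x)=f(x)-f(x-1).
\]
The polynomials $T_t=\nabla\chi_+/(t+1)$ and $T_{t+1}=\nabla(x\chi_+)/(t+2)$ are monic, of degrees $t$ and $t+1$. Each sums to zero over the range of every $k_j$. Use them as the top degree columns of the Vandermonde determinants in $(z,k_1,\dots,k_t)$ and in $(z,\bar z,k_1,\dots,k_t)$. Summing row by row gives
\[
\E[\chi(z)\mid\lambda^+]=T_t(z),\qquad
\E\big[|\chi(z)|^2\mid\lambda^+\big]=\frac{T_{t+1}(z)T_t(\bar z)-T_t(z)T_{t+1}(\bar z)}{z-\bar z}.
\]
Let $\gamma=T_t(z)/\chi_+(z)$. Since $\nabla(x\chi_+)=(x-1)\nabla\chi_++\chi_+$, the ratio $\chi(z)/\chi_+(z)$ has conditional mean $\gamma$ and conditional second absolute moment
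\[
\frac{(t+1)|\gamma|^2-\im\gamma/\im z}{t+2}.
\]
By interlacing, this ratio is a convex combination of the $1/(z-k_j^+)$, so $|\gamma|\le1/|\im z|$. Its conditional variance is therefore at most $1/((t+2)|\im z|^2)$.

Multiplying along the rows of the strip shows that $1/\Theta=(z+t+1-n)\chi(z)/\chi_+(z)$. The quantity $(z+r-n)\prod_{j\le r}(1-1/(z-k_j^+))$ does not depend on $r$ once $r$ is at least the number of rows, and it equals $z-n-B_{\lambda^+}(z)$. We conclude that
\begin{equation}\label{eq:backward}
\E[1/\Theta\mid\lambda^+]=1+\vs\,\frac{B_{\lambda^+}(z+1-\vs)}{t+1},\qquad
\operatorname{Var}[1/\Theta\mid\lambda^+]=O\Big(\frac1{\varepsilon^2n}\Big)
\end{equation}
for $\vs=+1$. In this calculation $n$ only shifts the labels, so it holds for any $\lambda^+$ with at most $t+1$ rows.

For $\vs=-1$, transpose both diagrams and replace $z$ by $2n-2-z$. This turns the conditional law and the variable $\Theta$ into their bosonic versions. By \eqref{eq:B}, the function $B$ of the transposed diagram at $2n-2-z$ is $-B_{\lambda^+}(z+2)$. So \eqref{eq:backward} holds for fermions as well.

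The numbers $m$ and $|\lambda|$ are sums of $n$ and $nt$ independent geometric or Bernoulli variables with means at most $c_+$. Thus $m=O(n)$ and $|\lambda|=O(n^2)$, outside an event whose contribution to $\E(1+|\Theta|+|\widehat L|)$ is exponentially small. Now write
\[
\Theta-(1-\vs\widehat L)=\Theta\,(1-\vs\widehat L)\,\big(1+\vs B/t-1/\Theta\big).
\]
Outside that event the first two factors are $O(1/\varepsilon)$, by \eqref{eq:Bbound} and \eqref{eq:forward}. The third has $L^1$ norm $O(\varepsilon^{-1}n^{-1/2}+\varepsilon^{-3}n^{-1})$ there, by \eqref{eq:stab} and \eqref{eq:backward}. The product has $L^1$ norm $O(\varepsilon^{-3}n^{-1/2})=O(n^{-1/20})$. Conditioning on $\lambda$ and using \eqref{eq:forward} proves the lemma for $\vs=\pm1$.

\emph{Tomography.} Adjoin $m=\lceil\sqrt n\rceil$ copies and measure $J_1,\dots,J_m$. This gives diagrams $\lambda=\lambda^0\subset\dots\subset\lambda^m$, with joint law $f^{\lambda}s_{\lambda^m}(\C/n)$. Let $x_1,\dots,x_m$ be the labels of the added boxes, and put
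\[
Y=\frac nm\sum_{\beta=1}^m\frac1{z-x_\beta}.
\]
The state $\sigma\otimes(\C/n)^{\otimes m}$ commutes with the swaps. By \eqref{eq:hecke}, the means of $G_\beta$ and $G_{\beta+1}$ in this state differ by at most $(\im z)^{-2}$. The mean of $G_1$ is $L/n$. Hence
\[
\E[Y\mid\lambda]=L+O(nm/\eta^2)=L+O(n^{-1/5}).
\]
Run backwards, the chain has transition probabilities $f^{\lambda^{\beta-1}}/f^{\lambda^\beta}$. By \eqref{eq:B}, the variables
\[
\frac1{z-x_\beta}-\frac{B_{\lambda^\beta}(z+1)}{N+\beta}
\]
are therefore reverse martingale differences, of size $O(1/\eta)$. Together with \eqref{eq:stab} this gives
\[
\E|Y-B/t|=O(\varepsilon^{-1}m^{-1/2}+\varepsilon^{-3}n^{-1})=O(n^{-1/10}).
\]
Conditioning on $\lambda$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
All $\xi_j$ and $\hat\xi_j$ lie in $[c_-,c_+]$. By \eqref{eq:risk} and \eqref{eq:W}, the excess risk is at most $K\,\E\sum_ip_i|\hat c_i-c_i|$. This is always $O(n)$, so we may assume that $n$ is large and, by Lemma~\ref{lem:shape}, restrict to the event $k_1\le Kn$.

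Let $\mu=\sum_ip_i\delta_{k_i}$, a measure of mass $n$, and write $c(k_i)=c_i$. Put
\[
h_\eta(x)=\frac\eta{x^2+\eta^2},\qquad d(x)=\int h_\eta(x-x')\,d\mu(x')=-\im M(x+\mathrm i\eta).
\]
On an interval $I$ of length $\eta$ we have $d\ge\mu(I)/2\eta$, and therefore
\begin{equation}\label{eq:stone}
\int_I\frac{d\mu(x)}{d(x)}\le2\eta .
\end{equation}
This covering device is familiar from kernel regression \cite{stone}. We compare both $\hat c_i$ and $c_i$ with the local average
\[
\tilde c_i=\frac{\im L(k_i+\mathrm i\eta)}{\im M(k_i+\mathrm i\eta)}=\frac1{d(k_i)}\int h_\eta(k_i-x')c(x')\,d\mu(x')\in[c_-,c_+].
\]

First, $|\hat c_i-\tilde c_i|\le|L-\widehat L|(k_i+\mathrm i\eta)/d(k_i)$. The function $L-\widehat L$ is analytic in the upper half plane, so its modulus at $k_i+\mathrm i\eta$ is at most its average over the disc of radius $\eta/2$ around that point. All these discs lie in a fixed rectangle $\mathcal R$ of area $O(n\eta)$ on which Lemma~\ref{lem:key} applies. The centers of the discs containing a given point lie in an interval of length $\eta$. So \eqref{eq:stone} gives
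\[
\sum_ip_i|\hat c_i-\tilde c_i|\le\frac8{\pi\eta}\int_{\mathcal R}|L-\widehat L|\,d^2z ,
\]
which has expectation $O(n^{19/20})$.

Second, $\sum_ip_i|\tilde c_i-c_i|$ is at most the integral of $|c(x)-c(x')|$ against
\[
\frac{h_\eta(x-x')}{d(x)}\,d\mu(x)\,d\mu(x').
\]
The first marginal of this measure is $\mu$. Summing \eqref{eq:stone} over a partition of the line shows that the second marginal is at most $K\mu$. The same sum shows that the set $|x-x'|>\delta$ has mass $O(n\eta/\delta)$ for $\delta\ge\eta$. Every other pair lies in one of the windows $I_l=[l\delta,(l+2)\delta)$, $l\in\mathbb Z$.

For each window with $\mu(I_l)>0$, let $\bar c_l$ be the value supplied by Lemma~\ref{lem:reg}, and let $o_l$ be the oscillation of $c$ there. Then
\[
\int_{I_l}|c-\bar c_l|\,d\mu\le\min\{K\delta,\ \mu(I_l)o_l\}\le\sqrt{K\delta\,\mu(I_l)\,o_l}.
\]
We have $\sum_l\mu(I_l)\le2n$, and $\sum_lo_l\le2(c_+-c_-)$ by Lemma~\ref{lem:mono}. The two marginal bounds and the Cauchy--Schwarz inequality now yield
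\[
\sum_ip_i|\tilde c_i-c_i|=O\big(n\eta/\delta+\sqrt{n\delta}\big).
\]
The choice $\delta=n^{9/10}$ proves \eqref{eq:main}.

For the lower bound on $R_\varphi^*$, put $\mathcal D=\Tr\C^2-\sum_j\xi_j^2$ and $\phi_j=|\lambda\rangle\otimes e_j$. The Cauchy--Schwarz inequality in \eqref{eq:ci} gives $p_ic_i^2\le\Tr[P_i(\sigma\otimes\C^2)]$. Hence
\[
\mathcal D\ge\sum_ip_ic_i^2-\sum_j\xi_j^2=\sum_j\|(F_\C-\xi_j)\phi_j\|^2 .
\]
The vector $\phi_j'=\sum_{a<j}E_{ja}|\lambda\rangle\otimes e_a$ is orthogonal to $\phi_j$ and has squared norm $\sum_{a<j}(\lambda_a-\lambda_j)\le|\lambda|$. By \eqref{eq:cov}, $\langle\phi_j'|F_\C|\phi_j\rangle=\sum_{a<j}(\xi_a-\xi_j)$. Since the $\xi_j$ are ordered and sum to $\Tr\C$,
\[
n\big(n\operatorname{var}(\C)-\mathcal D\big)=\sum_{a<j}(\xi_a-\xi_j)^2\le c_+\sum_{a<j}(\xi_a-\xi_j)\le c_+\sqrt{n|\lambda|\mathcal D}.
\]
Take expectations, using $\E|\lambda|=t\Tr\C=O(n^2)$ and $\mathcal D=O(n)$. This gives $\operatorname{var}(\C)\le K\sqrt{\E\mathcal D/n}$. Finally, $\varphi(c)-c^2/K$ is convex on $[c_-,c_+]$ for large $K$, and the $\xi_j$ are a doubly stochastic average of the eigenvalues of $\C$. So \eqref{eq:risk} gives $R^*_\varphi\ge\E\mathcal D/K$.
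\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:limit}]
Fix $z$ in the upper half plane. By Lemma~\ref{lem:shape}, $M(nz-1)\to e^{g(z)}$ in probability. Thus $B(nz)/n\to b(z):=z-1-ze^{-g(z)}$, and Lemma~\ref{lem:key} gives
\[
L(nz)\longrightarrow\frac{q\,b(z)}{1+\vs q\,b(z)} .
\]
The denominator does not vanish, by \eqref{eq:Bbound}. Substituting the formula for $g$ turns this limit into the second expression in \eqref{eq:gnu}. Now $L(nz)$ is the Stieltjes transform of $\nu_n=n^{-1}\sum_ip_ic_i\delta_{k_i/n}$. These measures have mass at most $c_+$ and, with probability tending to one, support in $[0,K]$. So $\nu$ exists, and $\nu_n\to\nu$ weakly in probability.

By \eqref{eq:theta} and \eqref{eq:ci},
\[
\frac1n\sum_{j\le r}\xi_j=\int\theta_r(nx)\,d\nu_n(x).
\]
The $k_j$ are distinct integers, so $\varrho$ has density at most one and $\kappa$ is strictly decreasing. Hence, for all but countably many $u$, the function $\kappa$ is continuous at $u$ and $\kappa(u)$ is not an atom of $\nu$. For such $u$ take $r=\lfloor un\rfloor$. Then $\theta_r(nx)$ converges in probability to the integrand of \eqref{eq:S}, extended by zero below $\kappa(u)$. The convergence is uniform on compact sets that avoid $\kappa(u)$. Since $0\le\theta_r\le1$, the normalized partial sums converge to $S(u)$.

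These partial sums are concave in $r$, with slopes in $[c_-,c_+]$. Their limit is therefore concave, and the slopes $u\mapsto\xi_{\lceil un\rceil}$ converge to its derivative in $L^1(0,1)$, in probability. Equations \eqref{eq:risk} and \eqref{eq:main} now give \eqref{eq:limit}.

To prove \eqref{eq:oracle} we use sample splitting, as in Ref.~\cite{lam}, to construct a competitor. Let $R^*(t)$ denote the optimum \eqref{eq:bench} for the Frobenius loss, and let $\bXi_F={\bf V}\operatorname{diag}({\bf v}_j^\dagger\C{\bf v}_j){\bf V}^\dagger$ be the Oracle. Increase $t$ by $m=\lceil\sqrt n\rceil$. Obtain ${\bf V}$ from the original copies, and count the particles of the new copies in each mode ${\bf v}_j$. Divided by $m$, these counts are conditionally unbiased for ${\bf v}_j^\dagger\C{\bf v}_j$, with variances $O(1/m)$. Using their clipped values as eigenvalues defines a rotationally invariant procedure, so
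\[
R^*(t+m)\le\E\|\C-\bXi_F\|_F^2+O(n/m).
\]
Since $n/(t+m)\to q$, equation \eqref{eq:limit} shows that $R^*(t+m)=\E\|\C-\widehat\bXi\|_F^2+o(n)$. By Pythagoras,
\[
\sum_j(\hat\xi_j-{\bf v}_j^\dagger\C{\bf v}_j)^2=\|\C-\widehat\bXi\|_F^2-\|\C-\bXi_F\|_F^2 ,
\]
and the expectation of this nonnegative quantity is therefore $o(n)$.
\end{proof}

\medskip
\textit{Discussion.--} Under \eqref{eq:ass}, the two Gaussian observations of Ref.~\cite{bb} extend to quantum data. One set of eigenvalues is optimal for both the Frobenius norm and the information loss. By \eqref{eq:risk}, the information lost is the mean entropy of the optimally cleaned state minus the entropy of the true state. Theorems~\ref{th:main} and \ref{th:limit} show that these eigenvalues can be read off the data, and that neither another measurement nor knowledge of the spectrum helps at leading order.

The relation with the classical formula is visible in the limiting transforms. Let $x$ be a point where $g$ has a finite boundary value with $\im e^{g}\ne0$, and let $\ell=qx$, which corresponds to $k_i/t$. The limiting form of the ratio in \eqref{eq:rule} is
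\begin{equation}
\frac{\im\,[qb/(1+\vs qb)]}{\im e^{g}}=\frac{\ell}{\big|(1-\vs q+\vs\ell)\,e^{g(x)}-\vs\ell\big|^2}.
\end{equation}
For bright light $\vs=+1$, $x$ is large, and $g$ is of order $1/x$. Formally expanding the exponential gives $\ell/|1-q+qxg(x)|^2$, which is the Ledoit--P\'ech\'e formula. Quantum statistics modify it in two ways. The Stieltjes transform is exponentiated, and the resulting values are averaged with the weights $W_{ji}$. This averaging reflects the noise of measuring an eigenbasis, a step that is free for a classical sample matrix.

Several questions remain. We have not optimized the exponent $1/20$ or the bandwidth $\eta$, and the rule uses the bounds $c_\pm$. Spectra that touch zero, and squeezed Gaussian states, are not covered. Neither is the quantum version of the Student model of Ref.~\cite{bb}, in which every copy has its own random intensity. That model breaks the $U(t)$ symmetry used here, and it would be interesting to know how much information its heavy tails cost.

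\begin{thebibliography}{99}
\bibitem{laloux} L. Laloux, P. Cizeau, J.-P. Bouchaud and M. Potters, Noise dressing of financial correlation matrices, Phys. Rev. Lett. 83 (1999).
\bibitem{lp} O. Ledoit and S. P\'ech\'e, Eigenvectors of some large sample covariance matrix ensembles, Probab. Theory Relat. Fields 151 (2011).
\bibitem{lw} O. Ledoit and M. Wolf, Nonlinear shrinkage estimation of large-dimensional covariance matrices, Ann. Statist. 40 (2012).
\bibitem{bbp} J. Bun, J.-P. Bouchaud and M. Potters, Cleaning large correlation matrices: tools from random matrix theory, Phys. Rep. 666 (2017).
\bibitem{bb} C. Bongiorno and M. Berritta, Optimal covariance cleaning for heavy-tailed distributions: insights from information theory, arXiv:2304.14098.
\bibitem{bl} C. Bongiorno and L. Lamrani, Quantifying the information lost in optimal covariance matrix cleaning, arXiv:2310.01963.
\bibitem{keyl} M. Keyl, Quantum state estimation and large deviations, Rev. Math. Phys. 18 (2006).
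\bibitem{ow} R. O'Donnell and J. Wright, Efficient quantum tomography, STOC 2016.
\bibitem{haah} J. Haah, A. W. Harrow, Z. Ji, X. Wu and N. Yu, Sample-optimal tomography of quantum states, STOC 2016.
\bibitem{gmpw} A. Grootveld, A. Maloney, J. Pollack and P. Wu, The optimal rate function in covariant quantum state tomography, arXiv:2606.16948.
\bibitem{bagan} E. Bagan, M. A. Ballester, R. D. Gill, A. Monras and R. Mu\~noz-Tapia, Optimal full estimation of qubit mixed states, arXiv:quant-ph/0510158.
\bibitem{hdw} M. Hayashi, A. Dasgupta and N. A. Warsi, Haar-Bayesian pure-state prediction under relative-entropy loss: arbitrary-effect reduction and global optimality, arXiv:2609.10072.
\bibitem{psw} A. Pelecanos, J. Spilecki and J. Wright, The debiased Keyl's algorithm: a new unbiased estimator for full state tomography, arXiv:2510.07788.
\bibitem{kerov} S. V. Kerov, Transition probabilities for continual Young diagrams and the Markov moment problem, Funct. Anal. Appl. 27 (1993).
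\bibitem{biane} P. Biane, Representations of symmetric groups and free probability, Adv. Math. 138 (1998).
\bibitem{bg} A. Bufetov and V. Gorin, Representations of classical Lie groups and quantized free convolution, Geom. Funct. Anal. 25 (2015).
\bibitem{howe} R. Howe, Perspectives on invariant theory: Schur duality, multiplicity-free actions and beyond, Israel Math. Conf. Proc. 8 (1995).
\bibitem{sra} S. Sra, On inequalities for normalized Schur functions, European J. Combin. 51 (2016).
\bibitem{ov} A. Okounkov and A. Vershik, A new approach to representation theory of symmetric groups, Selecta Math. 2 (1996).
\bibitem{okounkov} A. Okounkov, Infinite wedge and random partitions, Selecta Math. 7 (2001).
\bibitem{bc} A. Borodin and I. Corwin, Macdonald processes, Probab. Theory Relat. Fields 158 (2014).
\bibitem{stone} L. Devroye and T. J. Wagner, Distribution-free consistency results in nonparametric discrimination and regression function estimation, Ann. Statist. 8 (1980).
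\bibitem{lam} C. Lam, Nonparametric eigenvalue-regularized precision or covariance matrix estimator, Ann. Statist. 44 (2016).
\end{thebibliography}

\end{document}
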